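# Wasserstein GANs meet Maximum Likelihood: Optimal Likelihood Bounds without Entropy Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Balaji, Hassani, Chellappa and Feizi equipped GANs with an explicit probability model and showed that an entropy-regularized transport objective gives a lower bound on its average log-likelihood. For GANs trained without the regularizer, or with the Sinkhorn loss, their bounds lose the logarithm of the number of samples. We determine how far these bounds can be improved. We prove that the un-regularized transport cost controls the likelihood of a GAN sample by sample, relative to every other generator. We compute the optimal constant in every dimension $d$, for both the quadratic GAN and the WGAN. In particular, under Gaussian observation noise, a generator that reproduces the data distribution is within $\frac d2\log\frac43$ nats of maximum likelihood, and some data force a loss of $\frac{d-1}2\log\frac43$. For the quadratic loss we also find the worst-case loss in average log-likelihood for every sample size and transport cost, up to one dimension and $\log 2$ nats.

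## 1. Introduction

A GAN produces samples $\hat Y=G(X)$ but gives no density for the data $Y\in\mathbb R^d$. Balaji et al. (2019) attach to it the observation model

$$f_{Y|X=x}(y)\propto\exp(-\ell(y,G(x))/\lambda),\tag{1.1}$$

where $\ell$ is the loss used in training. We write $f_G$ for the resulting marginal density. They prove that an optimal transport GAN with entropy regularization of strength $\lambda$ maximizes a lower bound on $\mathbb E\log f_G(Y)$.

Most GANs have no such regularizer, and Appendices C and D of their paper extend the framework to the Sinkhorn loss and to un-regularized GANs. With $m$ training samples, these extensions lose a term of order $\log m$ and are vacuous for a continuous data distribution. The treatment of individual samples in un-regularized GANs is heuristic. Some loss is to be expected, since these GANs match $\hat Y$ to $Y$ and (1.1) then adds noise. We ask how large that loss can be.

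Here is an informal version of the answer, which Section 2 makes precise. Couple $Y$ and $\hat Y$ in any way, and let $G'$ be any other generator, such as a maximum-likelihood one. For all but an $e^{-t}$ fraction of the samples,

$$\underbrace{\log f_G(Y)}_{\text{GAN likelihood}}\ \ge\ \underbrace{\log f_{G'}(Y)}_{\text{any competitor}}-\underbrace{\frac A\lambda\,\ell(Y,\hat Y)}_{\text{transport cost}}-\underbrace{\log M(A)}_{\text{universal constant}}-\ t .$$

The constant $M(A)$ does not depend on the data, the generators, the sample size or $\lambda$. For the WGAN one can take $A=1$ and $\log M=\frac d2\log\frac43+O(1)$, which is about $0.21$ bits per dimension.

Our **theoretical contributions** are these:

- We prove a per-sample likelihood bound for un-regularized GANs and find its exact constant for every $A$ and $d$ (Theorem 1).
- We bound the loss in average log-likelihood in terms of the dimension, the sample size and the GAN objective (Theorem 2).
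- We give a likelihood bound for the Sinkhorn loss with no sample-size penalty (Corollary 3).

Our **examples** show that these results are the limit:

- Gaussian-shaped densities attain or approach the quadratic constants of Theorem 1 (Section 4.1).
- Data on a sphere show that the loss occurs in the true likelihood, so a better variational bound cannot remove it (Section 4.2).

### 1.1 Related Work

Rigollet and Weed (2018) show that entropic transport performs exact maximum likelihood when the model class is rich enough. Mena et al. (2020) study the variational bound for mixtures. Reshetova et al. (2021) show that entropic and Sinkhorn GANs learn different linear generators. Theis et al. (2016) explain why good samples need not give good likelihoods, and Wu et al. (2017) evaluate GANs under Gaussian observation noise. We quantify the worst discrepancy under (1.1).

Bounds on the gap between entropic and ordinary transport costs (Eckstein and Nutz, 2022; Peyré et al., 2026) can replace $\log m$ in the bound of Balaji et al. The replacement depends on moments of the data and grows like $\frac d2\log(1/\lambda)$. Our use of a weighted average of $y$ and $\hat y$ is a form of Minty's trick, which Eckstein and Nutz also use.

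The closest result comes from rate-distortion-perception theory (Blau and Michaeli, 2019). Zou et al. (2026) prove that, for a given variance, the Gaussian needs the most mutual information to reach a given self-correlation. When the transport cost is zero, our quadratic *average* upper bound is a conditional form of that extremality, and we do not claim this case as new. Theorem 1 bounds an exponential moment, allows imperfect generators and covers the WGAN loss. To our knowledge it is new, as are the remaining bounds and the examples for the true likelihood.

For a generator that reproduces the data, the quantity in Theorem 1 appears in the optimality condition for mixture likelihoods (Lindsay, 1983; Lastras, 2019). It also appears in the covering lemma for kernel regression (Devroye and Krzyżak, 1989), which shows that it is bounded. Aldaz (2021) relates analogous constants for averages over balls to kissing numbers. We obtain the best constant in the covering lemma for the Gaussian and exponential kernels.

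Our main tool adapts the proof of Selberg's inequality (see Bombieri, 1971) to non-symmetric kernels. The kernel energy in it was linked to entropic transport by Feydy et al. (2019).

## 2. Optimal Likelihood Bounds for GANs

Let $X$ be a standard Gaussian vector. A generator is any measurable map $G$ into $\mathbb R^d$, so $\hat Y=G(X)$ can have any distribution. Write $\mu$ and $\nu$ for the laws of $Y$ and $\hat Y$. The law $\mu$ can be a training set, a test set or a population.

We consider the *quadratic loss* $\ell(y,\hat y)=\|y-\hat y\|^2/2$ and the *WGAN loss* $\ell(y,\hat y)=\|y-\hat y\|$, both with the Euclidean norm. The model (1.1) has density

$$f_G=C\,(k*\nu),\qquad k(y):=e^{-\ell(y,0)/\lambda},\qquad C:=1\Big/\!\int k .$$

For $A\ge0$, let $M(A)$ be the smallest constant such that

$$\mathbb E\left[\frac{f_{G'}(Y)}{f_G(Y)}\,e^{-A\,\ell(Y,\hat Y)/\lambda}\right]\le M(A)\tag{2.1}$$

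for all data distributions, all generators $G,G'$, and all couplings of $Y$ with $\hat Y=G(X)$.

**Theorem 1.** *Let $d\ge1$ and $\lambda>0$.*

*(a) For the quadratic loss, $M(A)=\infty$ if $A\le1$. If $A>1$, write $A=c^2/(2c-1)$ with $\frac12<c<1$. Then*

$$M(A)=(1-c^2)^{-d/2}.$$

*(b) For the WGAN loss, $M(A)=\infty$ if $A<1$. If $A\ge1$, then*

$$M(A)=M_d:=\tfrac14\,\mathbb E\big[(1-\tfrac34Q)^{-(d+1)}\big],\qquad Q\sim\mathrm{Beta}(\tfrac12,\tfrac d2).$$

*Moreover, $M_d\sim\sqrt{3/2}\,(4/3)^{d/2}$ as $d\to\infty$.*

Appendix A proves the upper bounds, and Section 4.1 proves the lower bounds.

Call $G$ *perfect* if $\nu=\mu$. A perfect generator minimizes every divergence between the real and generated distributions. Taking $\hat Y=Y$ and $A\to\infty$ gives the following.

**Corollary 1.** *For the quadratic loss, a perfect generator satisfies $\mathbb E[f_{G'}(Y)/f_G(Y)]\le(4/3)^{d/2}$ for every $G'$. Equality holds for $Y\sim\mathcal N(0,\lambda I)$ and $G'\equiv0$.*

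In the equality case the expectation is $2^{d/2}\,\mathbb E e^{-\|Y\|^2/(4\lambda)}=(4/3)^{d/2}$.

Markov's inequality turns (2.1) into a statement about individual samples.

**Corollary 2.** *Fix $G$, $G'$, a coupling and $t>0$. With probability at least $1-e^{-t}$,*

$$\log f_G(Y)\ge\log f_{G'}(Y)-A\,\ell(Y,\hat Y)/\lambda-\log M(A)-t .$$

We next consider average likelihoods. For these we assume that $\mathbb E\,\ell(Y,0)$ and $\mathbb E\,\ell(\hat Y,0)$ are finite. Define

$$W(\mu,\nu):=\min\mathbb E\,\ell(Y,\hat Y),\qquad W_\lambda(\mu,\nu):=\min\big\{\mathbb E\,\ell(Y,\hat Y)+\lambda I(Y;\hat Y)\big\},$$

where the minima are over couplings and $I(\cdot\,;\cdot)$ is mutual information. Put

$$L(G):=\mathbb E\log f_G(Y),\qquad L^*:=\sup_{G'}L(G'),\qquad w:=W(\mu,\nu)/\lambda .$$

We call $L^*-L(G)$ the *regret* of $G$. With the regularizer written as a mutual information, the variational bound of Balaji et al. reads

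$$L(G)\ge L_{\rm ent}(G):=\log C-W_\lambda(\mu,\nu)/\lambda\tag{2.2}$$

(see also Mena et al., 2020, Proposition 1). If $\mu$ is supported on $m$ points, then $I(Y;\hat Y)\le\log m$. Since $L^*\le\log C$, inequality (2.2) bounds the regret by $w+\log m$.

To state the improvement, define

$$\beta_d(t):=\inf_{0\le c<1}\Big\{(1-c)t-\frac d2\log(1-c^2)\Big\},$$

$$R_d(m,w):=w+\max_{u\ge0}\Big[\min\big\{\log m,\ \beta_d(u^2+u\sqrt{2w})\big\}-\frac{u^2}2\Big].\tag{2.3}$$

The maximum exists because $\beta_d$ is continuous and $\beta_d(t)\le t/4+O(d)$.

**Theorem 2.** *(a) For the quadratic loss, let $\mu$ be supported on at most $m$ points, where $m=\infty$ means no restriction. Then*

$$L^*-L(G)\le L^*-L_{\rm ent}(G)\le R_d(m,w).$$

*For all $d\ge2$, $m\ge1$ and $w\ge0$, some pair $(\mu,G)$ with these parameters has*

$$L^*-L(G)\ge R_{d-1}(m,w)-\log2 .$$

*If $m=\infty$, the term $\log 2$ can be dropped, and another pair has $L^*-L_{\rm ent}(G)=R_d(\infty,w)$.*

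*(b) For the WGAN loss,*

$$L^*-L(G)\le L^*-L_{\rm ent}(G)\le w+\log M_d .$$

*For all $d\ge3$ and $w\ge0$, some pair $(\mu,G)$ has $L^*-L(G)\ge w+\frac d2\log\frac43-\frac32$.*

Appendix B proves the upper bounds, and Section 4.2 gives the examples. Part (b) says that the ordinary WGAN maximizes a likelihood lower bound, with the same coefficient $1/\lambda$ as the entropic GAN.

The two sides of part (a) are close. Put $\tau=1-1/d$. Since $\beta_{\tau d}(\tau t)=\tau\beta_d(t)$ and $\beta_d$ is increasing, replacing $u$ by $\sqrt\tau\,u$ in (2.3) gives $R_{d-1}-w\ge\tau(R_d-w)$.

For a perfect generator, the choices $c=\frac12$ and $c=0$ give

$$R_d(m,0)\le\min\Big\{\frac d2\log\frac43,\ \frac12\log m\Big\}.\tag{2.4}$$

Both terms are needed. At $t=2d/3$ the infimum in $\beta_d(t)$ is attained at $c=\frac12$, so $R_d(m,0)=\frac d2\log\frac43$ once $\log m\ge\frac d3+\frac d2\log\frac43$. Also $\beta_d(t)\ge t-t^2/(2d)$, so $u^2=\log m$ gives $R_d(m,0)\ge\frac12\log m-(\log m)^2/(2d)$.

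Finally, consider the Sinkhorn loss, normalized as in Balaji et al.:

$$\bar W_\lambda:=2W_\lambda(\mu,\nu)-W_\lambda(\mu,\mu)-W_\lambda(\nu,\nu).$$

Let $\kappa=\frac d2\log\frac43$ for the quadratic loss and $\kappa=\log M_d$ for the WGAN loss.

**Corollary 3.** *For every $\mu$ and $G$,*

$$L(G)\ \ge\ \log C-\frac{W_\lambda(\mu,\mu)}\lambda-\frac{\bar W_\lambda}\lambda-\kappa\ \ge\ L^*-\frac{\bar W_\lambda}\lambda-2\kappa .$$

*The constant $\kappa$ in the first inequality is optimal up to an additive absolute constant. For $d\ge2$, no bound of the form $L(G)\ge-\bar W_\lambda/(2\lambda)-\mathrm{const}(\mu,\lambda,d)$ holds in general.*

Lemma 3 of Balaji et al. gives the coefficient $1/(2\lambda)$ at the price of the entropies of the real and generated samples. The last statement shows that this price cannot be made independent of the generator. The proof is in Appendix C.

## 3. Dual Formulations

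We use the standard description of the optimal discriminators of an entropic GAN (see Nutz and Wiesel, 2022).

**Lemma 1.** *If $\ell$ is integrable under $\mu\otimes\nu$, there are $\varphi\in L^1(\mu)$ and $\psi\in L^1(\nu)$ such that*

$$\frac{W_\lambda(\mu,\nu)}\lambda=\int\varphi\,d\mu+\int\psi\,d\nu,\qquad e^{-\varphi}=k*(e^\psi\nu)\quad\mu\text{-a.e.}$$

The constants in Theorem 1 come from a second variational problem. For finite positive measures $\alpha,\alpha'$ and a bounded measurable $g\ge0$, set

$$\langle\alpha,\alpha'\rangle:=\iint k(y-y')\,\alpha(dy)\,\alpha'(dy'),\qquad \operatorname{cap}(g):=\sup_{\alpha\ne0}\frac{(\int g\,d\alpha)^2}{\langle\alpha,\alpha\rangle}.$$

Both of our kernels are positive definite. If $g=k*\omega$ for a finite positive measure $\omega$, Cauchy–Schwarz therefore gives

$$\operatorname{cap}(g)=\langle\omega,\omega\rangle=\int g\,d\omega .\tag{3.1}$$

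All our upper bounds follow from the next lemma, which is proved in Appendix A.

**Lemma 2.** *Let $v:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ be measurable. Suppose that for all pairs $(y,\hat y)$ and $(y',\hat y')$, with images $v$ and $v'$,*

$$\ell(y,\hat y')+\ell(y',\hat y)\le\ell(y,\hat y)+\ell(y',\hat y')+2\ell(v,v').\tag{3.2}$$

*Then every nonzero $\sigma$-finite measure $\pi$ on pairs, with second marginal $\pi_2$, satisfies*

$$\int\frac{k(y-\hat y)\,g(v(y,\hat y))^2}{(k*\pi_2)(y)}\,d\pi\le\operatorname{cap}(g).$$

## 4. Tightness of the Bounds

From here on, including the appendices, we set $\lambda=1$. This amounts to dividing all points by $\sqrt\lambda$ for the quadratic loss and by $\lambda$ for the WGAN loss. It changes neither likelihood ratios nor $w$.

### 4.1 Sample Likelihoods

We prove the lower bounds in Theorem 1. The competitor is $G'\equiv0$, so $f_{G'}=Ck$.

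**Quadratic loss.** Fix $A=c^2/(2c-1)>1$ and put $s=c^2/(1-c)$. Let $\tilde\nu$ be the possibly infinite measure with density $\exp\big((1-1/s)\|\hat y\|^2/2\big)$. A Gaussian integral gives

$$(k*\tilde\nu)(y)=(2\pi s)^{d/2}\,e^{s\|y\|^2/2}\,k(y).$$

Pair $\hat y$ with $y=\frac{1-c}c\,\hat y$. Then $s\|y\|^2=(1-c)\|\hat y\|^2$ and $A\|y-\hat y\|^2=(2c-1)\|\hat y\|^2$. Since

$$(1-c)+(2c-1)-1+\frac1s=\frac{1-c^2}s,$$

we obtain

$$\int\frac{k(y)\,e^{-A\|y-\hat y\|^2/2}}{(k*\tilde\nu)(y)}\,\tilde\nu(d\hat y)=(2\pi s)^{-d/2}\int e^{-(1-c^2)\|\hat y\|^2/(2s)}\,d\hat y=(1-c^2)^{-d/2}.$$

Now let $\nu$ be the normalized restriction of $\tilde\nu$ to a ball, and let $Y=\frac{1-c}c\hat Y$. The normalization cancels in (2.1), and the restriction only decreases the denominator. Letting the radius grow gives $M(A)\ge(1-c^2)^{-d/2}$.

This lower bound diverges as $A\downarrow1$. Since $M$ is non-increasing, $M(A)=\infty$ for $A\le1$.

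**WGAN loss.** Let $Y=\hat Y$ have law $\alpha$. By Cauchy–Schwarz, the left side of (2.1) is

$$\int\frac k{k*\alpha}\,d\alpha\ \ge\ \frac{(\int\sqrt k\,d\alpha)^2}{\langle\alpha,\alpha\rangle}.$$

Hence $M(A)\ge\operatorname{cap}(\sqrt k)$, which equals $M_d$ by Appendix A. If $A<1$, the point masses $Y=0$ and $\hat Y=z$ give the unbounded value $e^{(1-A)\|z\|}$.

### 4.2 Average Likelihoods

We now construct the examples of Theorem 2. For the quadratic loss, write $\delta=\sqrt{2w}$ and $t=u(u+\delta)$. Each quadratic example has $\mathbb E\|Y\|^2=u^2$, so the competitor $G'\equiv0$ gives

$$L^*\ge\log C-u^2/2.\tag{4.1}$$

#### 4.2.1 Linear Generators

Let $Y\sim\mathcal N(0,\frac{u^2}dI)$ and $G(x)=\frac{u+\delta}{\sqrt d}\,x$ on $\mathbb R^d$. Then $W(\mu,\nu)=w$.

Suppose $u>0$, and for any coupling write $\mathbb E[Y\cdot\hat Y]=ct$ with $|c|\le1$. Its transport cost is $w+(1-c)t$. Also $\mathbb E\|Y-\frac{cu}{u+\delta}\hat Y\|^2=(1-c^2)u^2$, so the maximum-entropy property of Gaussians gives

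$$I(Y;\hat Y)\ge-\frac d2\log(1-c^2).$$

Negative $c$ is worse than $c=0$, and therefore $W_1(\mu,\nu)\ge w+\beta_d(t)$. Here $W_1$ denotes $W_\lambda$ at $\lambda=1$. The same inequality is trivial when $u=0$.

Choose $u$ to attain $R_d(\infty,w)$. By (4.1), $L^*-L_{\rm ent}(G)\ge R_d(\infty,w)$, which matches the upper bound.

#### 4.2.2 Non-linear Generators

To make the true likelihood small, we put the data on a sphere. Appendix D proves the two estimates we need.

**Lemma 3.** *Let $U,U'$ be independent and uniform on the unit sphere of $\mathbb R^d$.*

*(a) For $d\ge2$ and $t\ge0$, $\ \mathbb E\,e^{-t(1-U\cdot U')}\le e^{-\beta_{d-1}(t)}$.*

*(b) For $d\ge3$ and $u=(2d-3)/3$, $\ \mathbb E\,e^{-u(\|U-U'\|-1)}<e^{3/2}(3/4)^{d/2}$.*

**Quadratic loss.** Draw independent uniform unit vectors $U_1,\dots,U_m$. Let $\mu$ be uniform on the points $y_i=uU_i$, and let $\nu$ be uniform on the points $\hat y_i=(u+\delta)U_i$. The two spheres are at distance $\delta$, so $W(\mu,\nu)=w$. Moreover,

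$$k(y_i-\hat y_j)=e^{-w}\,e^{-t(1-U_i\cdot U_j)}.$$

Average over the random points. Jensen's inequality and Lemma 3(a) give

$$\mathbb E\,L(G)\le\log C-w+\log\Big(\frac1m+e^{-\beta_{d-1}(t)}\Big).$$

By (4.1), some choice of the points satisfies

$$L^*-L(G)\ge w+\min\{\log m,\beta_{d-1}(t)\}-\frac{u^2}2-\log2 .$$

The best $u$ gives $R_{d-1}(m,w)-\log2$. For $m=\infty$, use the uniform laws on the two spheres. The term $1/m$ disappears, and so does $\log2$. In particular, a perfect generator can have regret at least $\frac{d-1}2\log\frac43$.

**WGAN loss.** Let $\nu$ be uniform on the sphere of radius $u=(2d-3)/3$. By Lemma 3(b), at every point of this sphere

$$\Delta:=\log\frac{k}{k*\nu}>\frac d2\log\frac43-\frac32 .$$

Taking $\mu=\nu$ settles the case $w=0$.

For $w>0$, take $\mu=(1-\epsilon)\nu+\epsilon\delta_z$, where $\delta_z$ is a point mass. Kantorovich–Rubinstein duality gives $W(\mu,\nu)=\epsilon\,\mathbb E\|z-\hat Y\|$. For small $\epsilon$ we choose $z$ to make this equal to $w$, so that $\epsilon\|z\|\to w$ as $\epsilon\to0$. The competitor with output law $(1-\epsilon)\delta_0+\epsilon\delta_z$ shows that the regret is at least

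$$(1-\epsilon)\big(\Delta+\log(1-\epsilon)\big)+\epsilon\big(\|z\|-u+\log\epsilon\big)\ \longrightarrow\ \Delta+w .$$

A small enough $\epsilon$ gives the example in Theorem 2(b).

## 5. Conclusion

The likelihood interpretation of Balaji et al. extends to un-regularized GANs and to individual samples, and Theorem 1 gives the exact constants. For both standard losses, reproducing the data distribution costs $\frac d2\log\frac43+O(1)$ nats in the worst case. Any training objective whose minimizer reproduces the data pays this cost on our examples.

These guarantees compare generators under the same observation model, and they do not address how to compute the transport cost. Two constants remain open: the exact worst-case average regret within the gaps of Theorem 2, and the best replacement for $2\kappa$ in Corollary 3.

## References

Aldaz, J. M. Kissing numbers and the centered maximal operator. *J. Geom. Anal.*, 2021.

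Amos, D. E. Computation of modified Bessel functions and their ratios. *Math. Comp.*, 1974.

Balaji, Y., Hassani, H., Chellappa, R., and Feizi, S. Entropic GANs meet VAEs: A statistical approach to compute sample likelihoods in GANs. *ICML*, 2019. arXiv:1810.04147.

Blau, Y. and Michaeli, T. Rethinking lossy compression: The rate-distortion-perception tradeoff. *ICML*, 2019.

Bombieri, E. A note on the large sieve. *Acta Arith.*, 1971.

Devroye, L. and Krzyżak, A. An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *J. Statist. Plann. Inference*, 1989.

Eckstein, S. and Nutz, M. Convergence rates for regularized optimal transport via quantization. arXiv:2208.14391, 2022.

Feydy, J., Séjourné, T., Vialard, F.-X., Amari, S., Trouvé, A., and Peyré, G. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.

Lastras, L. A. Information theoretic lower bounds on negative log likelihood. arXiv:1904.06395, 2019.

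Lindsay, B. G. The geometry of mixture likelihoods: A general theory. *Ann. Statist.*, 1983.

Mena, G., Nejatbakhsh, A., Varol, E., and Niles-Weed, J. Sinkhorn EM: An expectation-maximization algorithm based on entropic optimal transport. arXiv:2006.16548, 2020.

Nutz, M. and Wiesel, J. Entropic optimal transport: Convergence of potentials. *Probab. Theory Related Fields*, 2022.

Peyré, G., Poon, C., and Tron, O. Second-order geometry of optimal transport: Cost identifiability and stability. arXiv:2604.22670, 2026.

Reshetova, D., Bai, Y., Wu, X., and Özgür, A. Understanding entropic regularization in GANs. arXiv:2111.01387, 2021.

Rigollet, P. and Weed, J. Entropic optimal transport is maximum-likelihood deconvolution. *C. R. Math.*, 2018.

Theis, L., van den Oord, A., and Bethge, M. A note on the evaluation of generative models. *ICLR*, 2016.

Wu, Y., Burda, Y., Salakhutdinov, R., and Grosse, R. On the quantitative analysis of decoder-based generative models. *ICLR*, 2017.

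Zou, J., Chen, J., Özgür, A., and Wang, J. A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception. arXiv:2610.25041, 2026.

# Appendix

## A. Proof of Theorem 1

**Proof of Lemma 2.** For $p=(y,\hat y)$ and $p'=(y',\hat y')$, define

$$K(p,p'):=\frac{k(y-\hat y')}{k(y-\hat y)},\qquad D(p):=\int K(p,p')\,\pi(dp')=\frac{(k*\pi_2)(y)}{k(y-\hat y)}>0 .$$

Condition (3.2) says that $k(v-v')\le\sqrt{K(p,p')K(p',p)}$. We must bound $\int g(v)^2/D\,d\pi$. Points with $D=\infty$ contribute nothing.

Let $\Omega$ be a set of finite measure on which $D$ is finite and bounded away from zero. Put $a=g(v)/D$ on $\Omega$ and $a=0$ elsewhere, and set

$$S:=\int_\Omega\frac{g(v)^2}D\,d\pi=\int_\Omega a^2D\,d\pi<\infty .$$

Let $\alpha$ be the image of the finite measure $a\pi$ under $v$. Then $\int g\,d\alpha=S$. By the arithmetic-geometric mean inequality,

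$$\begin{aligned}\langle\alpha,\alpha\rangle&=\iint k(v-v')\,a(p)a(p')\,\pi(dp)\pi(dp')\\&\le\frac12\iint\big[K(p,p')a(p)^2+K(p',p)a(p')^2\big]\,\pi(dp)\pi(dp')=S .\end{aligned}$$

Hence $S^2\le\operatorname{cap}(g)\,S$, and so $S\le\operatorname{cap}(g)$. An increasing sequence of such sets $\Omega$ exhausts $\{D<\infty\}$, and monotone convergence finishes the proof. ∎

**Quadratic loss.** For $0\le c<1$, let $\omega=(1-c)^{-d/2}\,\mathcal N(0,\frac c{1-c}I)$. Gaussian integration and (3.1) give

$$g(y):=(k*\omega)(y)=e^{-(1-c)\|y\|^2/2},\qquad\operatorname{cap}(g)=(1-c)^{-d/2}(1+c)^{-d/2}.$$

For $\theta>0$ and $z\in\mathbb R^d$, define

$$v_z(y,\hat y):=\frac{\theta(y-z)+(\hat y-z)}{2\sqrt\theta}.$$

This map satisfies (3.2), because

$$\begin{aligned}\ell(y,\hat y')+\ell(y',\hat y)-\ell(y,\hat y)-\ell(y',\hat y')&=(y-y')\cdot(\hat y-\hat y')\\&\le\frac{\|\theta(y-y')+(\hat y-\hat y')\|^2}{4\theta}=2\ell(v_z,v_z').\end{aligned}$$

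Lemma 2 now yields, for all $\pi$, $z$, $\theta$ and $c$,

$$\int\frac{k(y-\hat y)}{(k*\pi_2)(y)}\,e^{-(1-c)\|v_z\|^2}\,d\pi\le(1-c^2)^{-d/2}.\tag{A.1}$$

Take $c>\frac12$ and $\theta=c/(1-c)$. Cauchy–Schwarz with weights $1$ and $2c-1$ gives

$$\begin{aligned}(1-c)\|v_z\|^2&=\frac{\|(y-z)+(1-c)(\hat y-y)\|^2}{4c}\\&\le\frac{\|y-z\|^2}2+\frac{(1-c)^2}{2c-1}\cdot\frac{\|y-\hat y\|^2}2 .\end{aligned}$$

Since $(1-c)^2/(2c-1)=A-1$, applying (A.1) to the law of $(Y,\hat Y)$ gives

$$\mathbb E\left[\frac{k(Y-z)}{(k*\nu)(Y)}\,e^{-A\ell(Y,\hat Y)}\right]\le(1-c^2)^{-d/2}.$$

Integrating $z$ against the law of $G'(X)$ proves the upper bound in part (a).

**WGAN loss.** By the triangle inequality, $v(y,\hat y)=y-z$ satisfies (3.2). Lemma 2 with $g=\sqrt k$ gives

$$\int\frac{k(y-z)\,k(y-\hat y)}{(k*\pi_2)(y)}\,d\pi\le\operatorname{cap}(\sqrt k).\tag{A.2}$$

Integrating over $z$ as before shows that $M(A)\le\operatorname{cap}(\sqrt k)$ for $A\ge1$. It remains to compute this constant.

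The kernel $k(y)=e^{-\|y\|}$ is the characteristic function of the Cauchy density $\chi(\xi)\propto(1+\|\xi\|^2)^{-(d+1)/2}$. Thus $\sqrt{k(y)}=k(y/2)$ is the characteristic function of $2^d\chi(2\xi)$. By Frullani's integral, the ratio of these densities is

$$\frac12\left(\frac{1+\|\xi\|^2}{\frac14+\|\xi\|^2}\right)^{\frac{d+1}2}=\frac12\exp\left(\frac{d+1}2\int_0^\infty e^{-t\|\xi\|^2}\,\frac{e^{-t/4}-e^{-t}}t\,dt\right).\tag{A.3}$$

The exponent is the Fourier transform of a finite positive measure $\eta$, a mixture of centered Gaussians. So (A.3) is the Fourier transform $\hat\omega$ of the finite positive measure $\omega=\frac12\sum_{n\ge0}\eta^{*n}/n!$, and $k*\omega=\sqrt k$. By (3.1),

$$\operatorname{cap}(\sqrt k)=\langle\omega,\omega\rangle=\int\hat\omega(\xi)^2\chi(\xi)\,d\xi .$$

Under $\chi$, the variable $Q=1/(1+\|\xi\|^2)$ has law $\mathrm{Beta}(\frac12,\frac d2)$, and $\hat\omega^2=\frac14(1-\frac34Q)^{-(d+1)}$. Hence $\operatorname{cap}(\sqrt k)=M_d$.

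For the asymptotics, write

$$M_d=\frac1{4\,\mathrm B(\frac12,\frac d2)}\int_0^1\frac{e^{d\,\phi(x)}\,dx}{\sqrt x\,(1-x)(1-\frac34x)},\qquad\phi(x)=\tfrac12\log(1-x)-\log(1-\tfrac34x).$$

The unique maximum of $\phi$ is at $x=\frac23$, where $\phi=\frac12\log\frac43$ and $\phi''=-\frac94$. Since $\mathrm B(\frac12,\frac d2)\sim\sqrt{2\pi/d}$, Laplace's method gives

$$M_d\sim\tfrac14\cdot6\sqrt{3/2}\cdot\tfrac23\cdot(4/3)^{d/2}=\sqrt{3/2}\,(4/3)^{d/2}.\qquad∎$$

## B. Proof of Theorem 2

The first inequality in each part is (2.2). For the second, let $(Y,\hat Y)\sim\gamma$ attain $W(\mu,\nu)$, and take $\varphi,\psi$ from Lemma 1. We use the $\sigma$-finite measure $\pi=e^{\psi(\hat y)}\gamma$, for which $k*\pi_2=e^{-\varphi}$ holds $\mu$-almost everywhere.

Fix a competitor $G'$ with $L(G')>-\infty$, and let $\rho$ be the law of $G'(X)$. We must bound

$$L(G')-L_{\rm ent}(G)=\mathbb E\big[\log(k*\rho)(Y)+\varphi(Y)+\psi(\hat Y)\big].\tag{B.1}$$

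**WGAN loss.** Integrating (A.2) against $\rho(dz)$ gives

$$\mathbb E\big[(k*\rho)(Y)\,e^{\varphi(Y)+\psi(\hat Y)}\,k(Y-\hat Y)\big]\le M_d .$$

By Jensen's inequality, (B.1) is at most $w+\log M_d$.

**Quadratic loss.** Given $(Y,\hat Y)$, draw $Z$ from the competitor's posterior

$$\rho_Y(dz):=\frac{k(Y-z)\,\rho(dz)}{(k*\rho)(Y)},$$

and put $u^2=\mathbb E\|Y-Z\|^2$. Then

$$-\mathbb E\log(k*\rho)(Y)=\frac{u^2}2+\mathbb E\,\mathrm{KL}(\rho_Y\|\rho)\ge\frac{u^2}2,$$

so $u$ is finite. The coupling $\gamma$ has mutual information at most $\log m$, which gives $\mathbb E[\varphi(Y)+\psi(\hat Y)]\le w+\log m$. Therefore

$$L(G')-L_{\rm ent}(G)\le w+\log m-u^2/2.\tag{B.2}$$

Next, integrate (A.1) against $\rho(dz)$ and express the result in terms of $Z$:

$$\mathbb E\left[\frac{(k*\rho)(Y)}{k(Y-Z)}\,e^{\varphi(Y)+\psi(\hat Y)}\,k(Y-\hat Y)\,e^{-(1-c)\|v_Z\|^2}\right]\le(1-c^2)^{-d/2}.$$

The logarithm of each factor is integrable. Jensen's inequality gives

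$$L(G')-L_{\rm ent}(G)\le w-\frac{u^2}2+(1-c)\,\mathbb E\|v_Z\|^2-\frac d2\log(1-c^2).$$

With $\delta=\sqrt{2w}$, Minkowski's inequality gives $\mathbb E\|v_Z\|^2\le(\theta u+u+\delta)^2/(4\theta)$. The infimum of the right side over $\theta>0$ is $u(u+\delta)$. Optimizing over $c$ then yields

$$L(G')-L_{\rm ent}(G)\le w+\beta_d(u^2+u\delta)-u^2/2.\tag{B.3}$$

The smaller of (B.2) and (B.3) is at most $R_d(m,w)$. Taking the supremum over $G'$ completes the proof for both losses. ∎

## C. Sinkhorn Loss

We prove Corollary 3, keeping the symbol $W_\lambda$ although $\lambda=1$.

Apply Theorem 2 with $\nu$ as the data distribution and a perfect generator. A competitor with output law $\mu$ has average log-likelihood at least $\log C-W_\lambda(\mu,\nu)$ on these data, by (2.2). Hence

$$W_\lambda(\nu,\nu)\le W_\lambda(\mu,\nu)+\kappa .$$

Substituting into the definition of $\bar W_\lambda$ gives

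$$W_\lambda(\mu,\nu)\le\bar W_\lambda+W_\lambda(\mu,\mu)+\kappa .$$

Together with (2.2), this is the first inequality. The second is Theorem 2 for a perfect generator of $\mu$, which says that $\log C-W_\lambda(\mu,\mu)\ge L^*-\kappa$.

For optimality, let $\mu$ be the point mass at $0$ and let $\nu$ be uniform on a centered sphere. On that sphere, $b:=\ell(\cdot,0)$ and $\Delta:=\log\big(k/(k*\nu)\big)$ are constant. We have

$$L(G)=\log C-b,\qquad W_\lambda(\mu,\mu)=0,\qquad W_\lambda(\mu,\nu)=b .$$

Inequality (2.2) gives $W_\lambda(\nu,\nu)\ge b+\Delta$. Thus $\bar W_\lambda\le b-\Delta$, and

$$L(G)\le\log C-\bar W_\lambda-\Delta .$$

So $\kappa$ cannot be replaced by anything below $\Delta$. The spheres of Section 4.2.2 have $\Delta\ge\kappa-O(1)$ uniformly in $d\ge3$. For $d\le2$, radius zero suffices.

For the last statement, the same pair satisfies

$$L(G)+\tfrac12\bar W_\lambda\le\log C-\tfrac12(b+\Delta).$$

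Here $e^{-(b+\Delta)}$ is the value of $k*\nu$ on the sphere. For $d\ge2$ it tends to zero as the radius grows, by dominated convergence. The right side therefore tends to $-\infty$ while $\mu$ stays fixed. ∎

## D. Proof of Lemma 3

The variable $T=U\cdot U'$ has density $N_d(1-x^2)^{(d-3)/2}$ on $(-1,1)$, where

$$N_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\le\sqrt{\frac{d-1}{2\pi}} .$$

**(a)** This is an integrated form of a bound on Bessel ratios (Amos, 1974), and we include the argument. Let $\mathbb E_\tau$ denote expectation after tilting the law of $T$ by $e^{\tau T}$, for $\tau\ge0$. Integrating the derivative of $(1-x^2)^{(d-1)/2}e^{\tau x}$ over $(-1,1)$ gives

$$(d-1)\,\mathbb E_\tau T=\tau\,\mathbb E_\tau[1-T^2]\le\tau\big(1-(\mathbb E_\tau T)^2\big).$$

So $\mathbb E_\tau T\le c(\tau)$, where $c(\tau)\in[0,1)$ solves $(d-1)c=\tau(1-c^2)$. This value is the minimizer in $\beta_{d-1}(\tau)$, and hence

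$$-\frac{\partial}{\partial\tau}\log\mathbb E\,e^{-\tau(1-T)}=1-\mathbb E_\tau T\ge1-c(\tau)=\beta_{d-1}'(\tau).$$

Integrating from $0$ to $t$ proves (a).

**(b)** The distance $\|U-U'\|=\sqrt{2-2T}$ has density

$$q(s)=N_d\,s^{d-2}(1-s^2/4)^{(d-3)/2},\qquad0<s<2 .$$

For $d\ge3$ we have $(\log q)''\le-(2d-5)/4$ and $(\log q)'(1)=(2d-3)/3=u$. Therefore

$$q(s)\le q(1)\exp\big(u(s-1)-(2d-5)(s-1)^2/8\big).$$

Integration gives

$$\mathbb E\,e^{-u(\|U-U'\|-1)}\le q(1)\sqrt{\frac{8\pi}{2d-5}}\le\Big(\frac34\Big)^{\frac{d-3}2}\sqrt{\frac{4(d-1)}{2d-5}}\le\sqrt8\,\Big(\frac43\Big)^{3/2}\Big(\frac34\Big)^{d/2}.$$

Since $\sqrt8\,(4/3)^{3/2}<4.36<e^{3/2}$, this proves (b). ∎
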